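\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thy}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\R}{\mathbb{R}}

\title{\Large\bf A short convergence proof for the inertial Tseng's extragradient method for multi-valued variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.5in}
{\bf Abstract.}\quad We give a short, self-contained proof of the convergence theorem of Fang, Zhang and Chen for an inertial Tseng's extragradient method with linesearch. The proof rests on one energy, a weighted sum of the squared distance to a solution and a positive part. The decrease of this energy replaces the usual geometric-series bound, the Alvarez--Attouch lemma and Opial's lemma. The whole range of inertial parameters is covered. Moreover, these parameters need not be nondecreasing, and the values of the mapping need not be convex.

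\medskip
{\bf Keywords.}\quad Multi-valued variational inequality, Tseng's method, inertia, linesearch, Lyapunov function.
\end{minipage}
\end{center}

\section{Introduction}

Let $C\subset\R^d$ be nonempty, closed and convex, and let $A:\R^d\to2^{\R^d}$ have nonempty values. The multi-valued variational inequality asks for a pair $x^*\in C$, $u^*\in A(x^*)$ with
\begin{equation}\label{vi}
\langle u^*,y-x^*\rangle\ge0\qquad\forall\,y\in C.
\end{equation}
We write $S$ for the set of all such points $x^*$.

For single-valued $A$, the extragradient method of Korpelevich \cite{Kor76} projects twice onto $C$ in each iteration. Tseng \cite{Ts00} replaced the second projection by an explicit correction. For multi-valued $A$, projection methods were given by Li and He \cite{LH09} and by Fang and Chen \cite{FC14}. Fang, Zhang and Chen \cite{FZC20} combined Tseng's correction with a linesearch, an inertial step and a feasibility procedure. Their main result, \cite[Theorem 3.1]{FZC20}, states that the iterates converge to a point of $S$, with no Lipschitz condition on $A$.

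The standard analysis of an inertial step is due to Alvarez and Attouch \cite{AA01} and has four stages. One first shows that an energy of the form
\[
\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+\delta_n\|x_n-x_{n-1}\|^2,\qquad p\in S,
\]
decreases when the inertial parameters $\alpha_n$ are nondecreasing. A second argument bounds this energy from below. A third, the Alvarez--Attouch lemma, sums the positive parts of the increments of $\|x_n-p\|^2$ to show that this sequence has a limit. The fourth is Opial's lemma \cite{Op67}. This is the route of \cite{FZC20} and of Alves and Marcavillaca \cite{AM18}; see also Thong and Hieu \cite{TH18} for the single-valued method. The most economical version that we know is that of Maul\'en, Fierro and Peypouquet \cite[Lemma 2, Theorems 4 and 6]{MFP22} for fixed point iterations, and it retains all four stages. Attouch and Cabot \cite{AC20} treat general inertial parameters in the proximal algorithm, using auxiliary weights defined by infinite series.

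In this paper, we move the positive part of Alvarez and Attouch into the energy itself. The resulting energy dominates a multiple of $\|x_n-p\|^2$ by definition, and it decreases because of one inequality used twice; see Lemma \ref{energy}. The last three stages are then unnecessary, and so is the monotonicity of $\{\alpha_n\}$. In addition, a single lemma on rejected stepsizes both terminates the linesearch and identifies the limit, without the comparison of residuals that \cite{FZC20} takes from \cite{FC14}. Beyond the Bolzano--Weierstrass theorem, the proof uses only the continuity and the variational characterization of the projection.

Section \ref{pre} fixes the assumptions. Section \ref{res} recalls the algorithm and contains the whole proof. Section \ref{exa} gives an example concerning the continuity assumption.

\section{Preliminaries}\label{pre}

We call $A$ \emph{upper semicontinuous} at $x$ if each open set containing $A(x)$ contains $A(y)$ for all $y\in\R^d$ near $x$. We call it \emph{lower semicontinuous} at $x$ if, whenever $x^k\to x$ and $\nu\in A(x)$, there are $\nu^k\in A(x^k)$ with $\nu^k\to\nu$. \emph{Continuity} at $x$ means that both properties hold.

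The algorithm has parameters $\mu,\gamma\in(0,1)$ and $\{\alpha_n\}$. We put $\tau=(1-\mu)/(1+\mu)$ and assume the following throughout.
\begin{itemize}
\item[(H1)] At each point of $C$, the mapping $A$ is continuous and its value is compact.
\item[(H2)] $S\ne\emptyset$, and $\langle\nu,y-p\rangle\ge0$ for all $y\in C$, $\nu\in A(y)$ and $p\in S$.
\item[(H3)] $0\le\alpha_n\le\alpha<1-\dfrac{4}{\sqrt{8\tau+1}+3}$ for all $n$.
\end{itemize}
These are the hypotheses of Theorem 3.1, of the standing assumption (2.2) and of Lemma 3.4 in \cite{FZC20}, with the convexity of the values and the monotonicity of $\{\alpha_n\}$ omitted. On the meaning of continuity there, see Section \ref{exa}. The inequality in (H2) is automatic for pseudomonotone $A$.

In terms of $s=1/(1-\alpha)$, condition (H3) gives $1\le4s-3<\sqrt{8\tau+1}$, and hence $(s-1)(2s-1)<\tau$. Multiplying by $(1-\alpha)^2$, we obtain
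\begin{equation}\label{xi}
\xi:=\tau(1-\alpha)^2-\alpha(1+\alpha)>0.
\end{equation}

The projection $P_C$ onto $C$ is continuous, and for $w,u\in\R^d$, $t>0$ and $z\in C$,
\begin{equation}\label{proj}
z=P_C(w-tu)\iff\Big\langle u+\frac{z-w}{t},\,y-z\Big\rangle\ge0\quad\forall\,y\in C;
\end{equation}
see \cite{Za71}. In particular, for $u\in A(w)$ and any $t>0$,
\begin{equation}\label{fix}
w=P_C(w-tu)\iff(w,u)\text{ solves \eqref{vi}}.
\end{equation}

\section{Main results}\label{res}

The method restores feasibility by a procedure that maps a point $x$ to a point $R(x)$. All that we need of it is
\begin{equation}\label{R}
R(x)\in C,\qquad\|R(x)-y\|\le\|x-y\|\quad\forall\,y\in C.
\end{equation}
In \cite{FZC20}, $C=\{x:g(x)\le0\}$ with $g:\R^d\to\R$ convex, and the procedure is the following.

\medskip
\noindent{\bf Procedure A} \cite{Kon98}. Start from $z=x$. While $g(z)>0$, choose $v\in\partial g(z)$ and replace $z$ by $z^+=z-2g(z)v/\|v\|^2$. Return $R(x)=z$.

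\medskip
Its output satisfies \eqref{R}. Indeed, for $y\in C$ we have $g(z)+\langle v,y-z\rangle\le g(y)\le0$, so $v\ne0$ and
\[
\|z^+-y\|^2-\|z-y\|^2=\frac{4g(z)}{\|v\|^2}\big(g(z)+\langle v,y-z\rangle\big)\le0.
\]
Finiteness of this loop is a separate matter, which requires a constraint qualification such as Slater's; see \cite{KF84,Kon98}. It plays no part below, since the theorem concerns the sequences that the algorithm generates.

We say that a stepsize $t>0$ is \emph{accepted} at $(w,u)$ if, for $z=P_C(w-tu)$,
\begin{equation}\label{test}
t\|u-\nu\|\le\mu\|w-z\|\quad\text{for some }\nu\in A(z).
\end{equation}
Otherwise $t$ is \emph{rejected} at $(w,u)$.

\begin{algo}[Fang, Zhang and Chen \cite{FZC20}]\label{alg}
Given $\tilde x_0,\tilde x_1\in\R^d$, put $x_0=R(\tilde x_0)$ and $x_1=R(\tilde x_1)$. Repeat the following for $n=1,2,\dots$

Step 1. Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and take any $u_n\in A(w_n)$.

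Step 2. Let $\lambda_n$ be the first of $1,\gamma,\gamma^2,\dots$ that is accepted at $(w_n,u_n)$. Put $y_n=P_C(w_n-\lambda_nu_n)$, and let $\nu_n\in A(y_n)$ be as in \eqref{test}. Stop if $y_n=w_n$.

Step 3. Put $\tilde x_{n+1}=y_n-\lambda_n(\nu_n-u_n)$ and $x_{n+1}=R(\tilde x_{n+1})$.
\end{algo}

We begin with the linesearch. Arbitrarily small stepsizes can be rejected only near a solution.

\begin{lem}\label{reject}
Let $(w^k,u^k)\to(w,u)$ with $u\in A(w)$, and let $t_k\to0$. If $t_k$ is rejected at $(w^k,u^k)$ for every $k$, then $(w,u)$ solves \eqref{vi}.
\end{lem}
\begin{proof}
The points $z^k=P_C(w^k-t_ku^k)$ tend to $z=P_C(w)$. Pick $\nu\in A(z)$, taking $\nu=u$ if $z=w$. Lower semicontinuity at $z$ gives $\nu^k\in A(z^k)$ with $\nu^k\to\nu$. Since $t_k$ is rejected,
\[
\mu\,\frac{\|z^k-w^k\|}{t_k}<\|u^k-\nu^k\|\longrightarrow\|u-\nu\|.
\]
As $t_k\to0$, this forces $w=z\in C$. Hence $\nu=u$, and the same inequality gives $(z^k-w^k)/t_k\to0$. Letting $k\to\infty$ in \eqref{proj}, written for $z^k$, we get $\langle u,y-w\rangle\ge0$ for all $y\in C$.
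\end{proof}

It follows that $\lambda_n$ exists. If every $\gamma^k$ were rejected at $(w_n,u_n)$, this pair would solve \eqref{vi}. But then $t=1$ would be accepted with $\nu=u_n$, by \eqref{fix}.

The next lemma is Tseng's estimate \cite{Ts00}, in the form of \cite[Proposition 2.1]{AM18} and adapted to the presence of $R$.

\begin{lem}\label{tseng}
For every $p\in S$, the iterates of Algorithm \ref{alg} satisfy
\begin{gather}
(1-\mu)\|w_n-y_n\|\le\|x_{n+1}-w_n\|\le(1+\mu)\|w_n-y_n\|,\label{compare}\\
\|x_{n+1}-p\|^2+\tau\|x_{n+1}-w_n\|^2\le\|w_n-p\|^2.\label{fejer}
\end{gather}
\end{lem}
\begin{proof}
Since $y_n\in C$, \eqref{R} and \eqref{test} give $\|x_{n+1}-y_n\|\le\|\tilde x_{n+1}-y_n\|\le\mu\|w_n-y_n\|$. The triangle inequality yields \eqref{compare}. By \eqref{proj} and (H2), both terms of
\[
w_n-\tilde x_{n+1}=(w_n-\lambda_nu_n-y_n)+\lambda_n\nu_n
\]
have a nonnegative inner product with $y_n-p$. Expanding the squares around $y_n$, we get
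\begin{align*}
\|w_n-p\|^2-\|\tilde x_{n+1}-p\|^2
&=\|w_n-y_n\|^2-\|\tilde x_{n+1}-y_n\|^2+2\langle w_n-\tilde x_{n+1},y_n-p\rangle\\
&\ge(1-\mu^2)\|w_n-y_n\|^2\ge\tau\|x_{n+1}-w_n\|^2,
\end{align*}
where the last step uses \eqref{compare}. Finally, $\|x_{n+1}-p\|\le\|\tilde x_{n+1}-p\|$ by \eqref{R}.
\end{proof}

We now introduce the energy.

\begin{lem}\label{energy}
Let $p\in S$. Put $\varphi_n=\|x_n-p\|^2$, $D_n=\|x_n-x_{n-1}\|^2$, $c=\tau(1-\alpha)$ and
\[
H_n=\max\{0,\ \varphi_n-\varphi_{n-1}+(1+\alpha+c)D_n\},\qquad E_n(p)=(1-\alpha)\varphi_n+\alpha H_n.
\]
Then $E_{n+1}(p)+\xi D_{n+1}\le E_n(p)$ for all $n\ge1$.
\end{lem}
\begin{proof}
Expanding the square gives
\[
\|w_n-p\|^2=\varphi_n+\alpha_n\big(\varphi_n-\varphi_{n-1}+(1+\alpha_n)D_n\big).
\]
Since $x_{n+1}-x_n=\alpha_n(x_n-x_{n-1})+(1-\alpha_n)\frac{x_{n+1}-w_n}{1-\alpha_n}$ and $\frac{c}{1-\alpha_n}\le\tau$, the convexity of $\|\cdot\|^2$ gives
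\[
cD_{n+1}\le\alpha_ncD_n+\tau\|x_{n+1}-w_n\|^2.
\]
Inserting these two relations into \eqref{fejer}, we obtain
\begin{equation}\label{one}
\varphi_{n+1}-\varphi_n+cD_{n+1}\le\alpha_n\big(\varphi_n-\varphi_{n-1}+(1+\alpha_n+c)D_n\big)\le\alpha H_n.
\end{equation}
Add $(1+\alpha)D_{n+1}$ to both ends. The right end is nonnegative, so
\begin{equation}\label{two}
H_{n+1}\le\alpha H_n+(1+\alpha)D_{n+1}.
\end{equation}
The sum of $1-\alpha$ times \eqref{one} and $\alpha$ times \eqref{two} is
\[
(1-\alpha)(\varphi_{n+1}-\varphi_n)+\alpha H_{n+1}+\xi D_{n+1}\le\alpha H_n.\qedhere
\]
\end{proof}

\begin{thy}\label{main}
Assume {\rm(H1)--(H3)}. If Algorithm \ref{alg} stops at iteration $n$, then $w_n\in S$. If it generates an infinite sequence $\{x_n\}$, then this sequence converges to a point of $S$.
\end{thy}
\begin{proof}
The first assertion is \eqref{fix}. For the second, fix $p\in S$. Lemma \ref{energy} gives
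\[
(1-\alpha)\|x_n-p\|^2\le E_1(p),\qquad\xi\sum_{n\ge1}\|x_{n+1}-x_n\|^2\le E_1(p).
\]
Thus $\{x_n\}$ is bounded and, by \eqref{xi}, $x_{n+1}-x_n\to0$. Hence $w_n-x_n\to0$, and $w_n-y_n\to0$ by \eqref{compare}.

Take a subsequence along which $x_n\to\bar x\in C$ and $\lambda_n\to\lambda\in[0,1]$. Along it, $w_n$ and $y_n$ also tend to $\bar x$, and $\operatorname{dist}(u_n,A(\bar x))\to0$ by upper semicontinuity. As $A(\bar x)$ is compact, we may refine the subsequence so that $u_n\to\bar u\in A(\bar x)$. If $\lambda>0$, then $y_n=P_C(w_n-\lambda_nu_n)$ gives $\bar x=P_C(\bar x-\lambda\bar u)$, so $\bar x\in S$ by \eqref{fix}. If $\lambda=0$, then eventually $\lambda_n<1$, so that $\lambda_n/\gamma$ was rejected at $(w_n,u_n)$, and $\bar x\in S$ by Lemma \ref{reject}.

We may therefore take $p=\bar x$ in Lemma \ref{energy}. Along the subsequence, $x_n$ and $x_{n-1}$ tend to $\bar x$, so $E_n(\bar x)\to0$. Being nonincreasing, the whole sequence $\{E_n(\bar x)\}$ tends to $0$. Since $(1-\alpha)\|x_n-\bar x\|^2\le E_n(\bar x)$, we conclude that $x_n\to\bar x$.
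\end{proof}

\begin{rema}
In \cite[(3.15)]{FZC20}, inequality \eqref{fejer} is derived from $\|x_{n+1}-w_n\|\le\|\tilde x_{n+1}-w_n\|$, which \eqref{R} guarantees only if $w_n\in C$. Lemma \ref{tseng} avoids this step by applying \eqref{R} at $y_n$.
\end{rema}

\section{An example}\label{exa}

The definition of upper semicontinuity printed in \cite{FZC20} tests only nearby points of $C$. The proof there, however, applies it along the points $w_n$, which may lie outside $C$, and so uses it in the sense of Section \ref{pre}. The following example shows that the theorem has to be read in this way.

\begin{exm}
Let $C=[0,1]$, and let $A(x)=\{-1\}$ for $x\ge0$ and $A(x)=[-1,0]$ for $x<0$. This mapping has compact convex values, is lower semicontinuous on $\R$, and is constant on $C$. We have $S=\{1\}$, and (H2) holds. Take $\mu=1/2$, $\gamma=1/16$ and $\alpha_n=\alpha=1/8$, so that (H3) holds, and start from $x_0=1$, $x_1=\gamma$.

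Suppose that $x_{n-1}=\gamma^{n-1}$ and $x_n=\gamma^n$. Then $w_n=-\frac78\gamma^n$, and we may choose $u_n=0$. In \eqref{test} we have $z=0$ and $\nu=-1$, so $t$ is accepted exactly when $t\le\frac7{16}\gamma^n$. Hence $x_{n+1}=\lambda_n=\gamma^{n+1}$. By induction, $x_n\to0\notin S$. Thus upper semicontinuity relative to $C$ is not sufficient.
\end{exm}

\section{Conclusions}

We have derived the convergence theorem of \cite{FZC20} from Tseng's estimate, one observation on rejected stepsizes and the decrease of one nonnegative energy. The bound on the inertial parameters is unchanged, while their monotonicity and the convexity of the values of $A$ are not used. Lemma \ref{energy} depends on the algorithm only through \eqref{fejer} and the definition of $w_n$, so it also applies to other inertial methods that satisfy this inequality.

\begin{thebibliography}{99}
\bibitem{AA01} F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. \emph{Set-Valued Anal.} {\bf 9} (2001) 3--11.

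\bibitem{AM18} M. M. Alves and R. T. Marcavillaca, On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138 (2018).

\bibitem{AC20} H. Attouch and A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. \emph{Math. Program.} {\bf 184} (2020) 243--287.

\bibitem{FC14} C. J. Fang and S. L. Chen, A subgradient extragradient algorithm for solving multi-valued variational inequality. \emph{Appl. Math. Comput.} {\bf 229} (2014) 123--130.

\bibitem{FZC20} C. J. Fang, R. R. Zhang and S. L. Chen, An inertial Tseng's extragradient method for solving multi-valued variational inequalities with one projection. arXiv:2011.12825 (2020).

\bibitem{Kon98} I. V. Konnov, A combined relaxation method for variational inequalities with nonlinear constraints. \emph{Math. Program.} {\bf 80} (1998) 239--252.

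\bibitem{Kor76} G. M. Korpelevich, The extragradient method for finding saddle points and other problems. \emph{Ekonom. i Mat. Metody} {\bf 12} (1976) 747--756.

\bibitem{KF84} A. N. Kulikov and V. R. Fazylov, A finite method for solving systems of convex inequalities. \emph{Soviet Math. (Iz. VUZ)} {\bf 28}(11) (1984) 75--80.

\bibitem{LH09} F. L. Li and Y. R. He, An algorithm for generalized variational inequality with pseudomonotone mapping. \emph{J. Comput. Appl. Math.} {\bf 228} (2009) 212--218.

\bibitem{MFP22} J. J. Maul\'en, I. Fierro and J. Peypouquet, Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791 (version of August 2023).

\bibitem{Op67} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.} {\bf 73} (1967) 591--597.

\bibitem{TH18} D. V. Thong and D. V. Hieu, Modified Tseng's extragradient algorithms for variational inequality problems. \emph{J. Fixed Point Theory Appl.} {\bf 20} (2018) 152.

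\bibitem{Ts00} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.} {\bf 38} (2000) 431--446.

\bibitem{Za71} E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory. In: \emph{Contributions to Nonlinear Functional Analysis}, Academic Press, New York, 1971.
\end{thebibliography}
\end{document}
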